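# THE PRICE OF GLUING SIMPLICES: OPTIMAL APPROXIMATION FACTORS OF SIMPLICIAL BRANCHING FOR k-HYPERPLANE CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ISCA method for k-Hyperplane Clustering approximates the unit ball of $\mathbb R^n$ by gluing simplices to a regular simplex, whose $n+1$ facets give lower bounds within a factor of $1/n^2$. We ask what factor can be reached with $N$ facets if the apexes are placed in the best possible way, and we determine it, up to absolute constants, for all $n$ and $N$. For $2^n\le N\le n^n$, it is $\Theta(N^{1/n}/n)$. A factor of $1/4$ thus takes $n^n2^{\pm O(n)}$ facets, although an inscribed simplicial polytope attains it with $n^{n/2}2^{O(n)}$: building the approximation by gluing essentially squares its size. The lower bound follows from an entropy inequality valid for every tree of stellar subdivisions. It persists when geometric and assignment branchings are interleaved.

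## 1 INTRODUCTION

Let $a_1,\dots,a_m\in\mathbb R^n$, with $n\ge2$. In the *k-Hyperplane Clustering* problem (k-HC) of Bradley & Mangasarian (2000), one computes

$$\mathrm{OPT}:=\min\Big\{\sum_{i\in[m]}\min_{j\in[k]}(a_i^\top w_j-\gamma_j)^2:\ \|w_j\|\ge1,\ j\in[k]\Big\},$$

where $\|\cdot\|$ is the Euclidean norm. The *Iterative Simplicial-Complex Approximation* (ISCA) method of Anonymous (2027) replaces the excluded unit ball by an inscribed regular simplex. It then branches by gluing, onto a facet, a simplex whose apex is a unit vector. Its initial relaxation is within a tight factor of $1/n^2$ of OPT, and its authors show that the factor approaches 1 on facets of small diameter. This leaves open how many facets a better factor requires, and whether gluing is an economical way to produce them.

Geometrically, ISCA's branching is the cone splitting of Tuy (1964). Convergence is known for particular choices of the apex (Jaumard & Meyer, 1998; Locatelli, 1999; Kuno & Ishihama, 2015), and Kearfott (1978) bounds the rate at which longest-edge bisection shrinks a simplex. These results do not limit what the best choice can achieve. Approximation of the ball by convex polytopes with few faces has been studied at length (Bárány & Füredi, 1988; Hoehner et al., 2025; Gorodzha et al., 2026), but without restrictions on how the polytope is built. Gonska & Ziegler (2013) determine which convex stacked polytopes are inscribable, whereas ISCA's complexes need not be convex.

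The strongest earlier bound we know that applies to all apex rules is the volume bound given by Hadamard's inequality, familiar from triangulations of the cube (see Haiman, 1991). It shows that a constant factor needs about $n^{n/2}$ facets. Random polytopes match this count (Bonnet & O'Reilly, 2019), so a better bound must use the history of the construction.

**Contributions.** We determine the order of the best factor achievable by a branching tree with $N$ leaves, and by an arbitrary family of $N$ simplicial cones (Theorem 2). The two agree up to $N=2^n$. Beyond that, the first grows as $N^{1/n}$ and the second as $N^{2/n}$, until they reach constant order. The main ingredients are an entropy inequality, which doubles the exponent of the volume bound, and an explicit tree that matches it. We deduce a lower bound on ISCA's search trees for arbitrary data and $k$. We also find that refining a regular simplex to diameter $\delta\ge n^{-1/2}$ by stellar subdivisions takes $\delta^{-2n}2^{\pm O(n)}$ cells.

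## 2 TREES AND COVERS

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. The proofs are in Appendix A.

### 2.1 The approximation factor

A *facet* is a simplex $F=\operatorname{conv}\{p_1,\dots,p_n\}$ whose vertices are linearly independent unit vectors. A *cover* is a finite family $\mathcal F$ of facets whose cones cover $\mathbb R^n$. Its relaxation of k-HC asks each $w_j$ to belong to $\{tw:t\ge1,\ w\in F\}$ for some $F\in\mathcal F$. We define

$$\rho(F):=\min_{w\in F}\|w\|^2,\qquad \rho(\mathcal F):=\min_{F\in\mathcal F}\rho(F),$$

and call $\rho(\mathcal F)$ the *factor* of the cover. The name is justified by the argument that Anonymous (2027, Theorem 7) gives for the initial simplex:

**Lemma 1.** *The relaxation given by $\mathcal F$ has value at least $\rho(\mathcal F)\,\mathrm{OPT}$. Equality holds for $k=1$ and the points $\pm e_1,\dots,\pm e_n$.*

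Let $u=\sum_i\mu_ip_i$, with $\mu\ge0$, be a unit vector other than a vertex of $F$. The *split* of $F$ at the *apex* $u$ has one child for each $j$ with $\mu_j>0$, obtained by replacing $p_j$ with $u$. The cones of the children cover that of $F$.

Let $\Delta=\operatorname{conv}\{v_1,\dots,v_{n+1}\}$ be a regular simplex inscribed in the unit sphere, so that $v_i^\top v_j=-1/n$ for $i\ne j$. A *geometric tree* starts from the $n+1$ facets of $\Delta$ and performs finitely many splits at arbitrary apexes. Its leaves form a cover, whose factor we call the factor of the tree. ISCA's geometric branching is the case in which each apex is the normalized solution of the node's relaxation.

### 2.2 The best factor with N facets

Let $\rho_n^{\rm tree}(N)$ and $\rho_n^{\rm cov}(N)$ be the suprema of the factors of geometric trees with at most $N$ leaves and of covers with at most $N$ facets, respectively. Our main result determines both:

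**Theorem 2.** *For $n+1\le N\le2^n$ and $\ell:=\log_2N$,*

$$\rho_n^{\rm tree}(N)\asymp\rho_n^{\rm cov}(N)\asymp\frac{\ell}{n^2\log_2(2n/\ell)}.$$

*For $N\ge2^n$,*

$$\rho_n^{\rm tree}(N)\asymp\min\Big\{1,\frac{N^{1/n}}n\Big\},\qquad \rho_n^{\rm cov}(N)\asymp\min\Big\{1,\frac{N^{2/n}}n\Big\}.$$

### 2.3 Coordinates

By symmetry, it suffices to study the descendants of $\operatorname{conv}\{v_1,\dots,v_n\}$. We represent $\sum_{i\le n}x_iv_i$ by $x\in\mathbb R^n$. Its Euclidean norm is $\sqrt{1+1/n}\,|x|$, where

$$|x|^2:=\|x\|^2-\frac{(\mathbf 1^\top x)^2}{n+1}.$$

The matrix of this quadratic form has inverse $I+\mathbf 1\mathbf 1^\top$. Hence,

$$y^\top x\le|x|\sqrt{\|y\|^2+(\mathbf 1^\top y)^2}.\tag{1}$$

We describe a facet $F$ by *generators* $g_1,\dots,g_n\in\mathbb R^n_+$, which represent arbitrary positive multiples of its vertices. The initial generators are $e_1,\dots,e_n$, and splitting at a vector means splitting at its normalization. The definition of $\rho(F)$ becomes

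$$\sqrt{\rho(F)}=\min_{\lambda\in\Omega}\frac{|\sum_i\lambda_ig_i|}{\sum_i\lambda_i|g_i|},\qquad \Omega:=\{\lambda\in\mathbb R^n_+:\mathbf 1^\top\lambda=1\}.\tag{2}$$

## 3 LOWER BOUNDS ON THE NUMBER OF FACETS

### 3.1 Arbitrary covers

We begin with bounds that examine one facet at a time. The first two are the classical volume bound. The third uses Gaussian measure and is needed when $N$ is subexponential.

**Proposition 3.** *Let a cover have at most $N$ facets and factor $\rho$. Then:*

*(i) $\rho\le2N^{2/n}/n$;*

*(ii) if $\rho\ge1-\varepsilon$ and $0<\varepsilon\le\frac12$, then $N\ge(cn/\varepsilon)^{(n-1)/2}$;*

*(iii) if $h:=\ln(2N)\le n/32$, then $\rho\le Ch/(n^2\ln(n/h))$.*

### 3.2 An entropy inequality for trees

If the generators are scaled to lie in $\Omega$, a split becomes a *stellar subdivision*: one picks a point $w=\sum_j\mu_jg_j$ of the current simplex and, for each $\mu_j>0$, forms a child by replacing $g_j$ with $w$. Nonnegative vectors cannot cancel one another, which limits how much shorter $w$ can be than the vertex it replaces. The next lemma charges this shortening to the entropy of $\mu$.

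**Lemma 4.** *Consider a tree of stellar subdivisions of $\Omega$ with $N$ leaves. Let $z$ be uniform in $\Omega$, and let $g_1,\dots,g_n$ be the vertices of the leaf containing $z$. Then*

$$\mathbb E\sum_{i\in[n]}\ln\|g_i\|^2\ge-\ln N,\qquad\text{and hence}\qquad\mathbb E\,\frac1n\sum_{i\in[n]}\|g_i\|\ge N^{-1/(2n)}.$$

The argument is modeled on the information-theoretic bound for decision trees. A typical point of $\Omega$ has norm of order $n^{-1/2}$, and a good factor forces the vertices around it to be short as well. This gives:

**Theorem 5.** *If a facet of $\Delta$ is split repeatedly, at arbitrary apexes, until every leaf $F$ has $\rho(F)\ge\rho>0$, then the number of leaves is at least*

$$\left(\frac{n+1}{(1+\rho^{-1/2})^2}\right)^{n}\ \ge\ \Big(\frac{\rho n}4\Big)^n.$$

Starting from the $\ell_1$ ball, which appears in the formulation of Coniglio (2026), does not avoid this growth. The same proof, with $\|\cdot\|$ in place of $|\cdot|$, gives at least $(\rho(n+1)/2)^n$ leaves per orthant.

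## 4 MATCHING CONSTRUCTIONS

### 4.1 From the factor 1/n² to the factor 1/n

Fix $s\in[n]$, and write $\mathbf 1_A:=\sum_{i\in A}e_i$. The following procedure applies to a nonempty set $Q\subseteq[n]$ such that all $e_i$, $i\in Q$, are current generators.

**Peel**$(Q)$. If $|Q|\le s$, stop. Otherwise, set $A:=Q$ and $t:=\lfloor\sqrt{|Q|/s}\rfloor$, and proceed as follows.

1. Repeat $t$ times: split at $\mathbf 1_A$ and, in the child where $e_i$ is replaced, remove $i$ from $A$.
2. Divide $A$ into two parts whose sizes differ by at most one, and apply Peel to each nonempty part in turn.

The value of $t$ is small enough to keep the tree at most singly exponential, and large enough to move every leaf away from the origin:

**Lemma 6.** *Peel$([n])$ produces at most $(2s)^{17n/s}$ leaves, each with $\rho(F)\ge1/(12sn)$.*

### 4.2 From the factor 1/n to a constant factor

We continue with the subdivision of Freudenthal (1942), which is known to be obtainable by bisections (cf. Maubach, 1995). We need it in the following form:

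**Lemma 7.** *Let $r$ be a power of two. Any simplex with $n$ ordered vertices has a tree of edge bisections with $r^{n-1}$ leaves and the following property. If two points of one leaf have barycentric coordinates $\lambda,\lambda'$ in the original simplex, then $|\sum_{i\in I}(\lambda_i-\lambda_i')|\le2/r$ for every interval $I\subseteq[n]$.*

Applying it to each leaf of Peel$([n])$, with $s=1$ and a suitable order of the generators, matches Theorem 5:

**Theorem 8.** *For every power of two $r\ge1$, there is a geometric tree with at most $2^{18n}r^{n-1}$ leaves and factor at least*

$$\max\Big\{\big(1+19\sqrt{n/r}\big)^{-2},\ 1-\frac{336\,n^2}{r^2}\Big\}.$$

### 4.3 Covers that are not built by gluing

Without the tree structure, free sums of random polytopes are optimal:

**Proposition 9.** *For every $d\in[n]$, there is a simplicial polytope with unit vertices whose facets form a cover of size at most $(Cd)^{n/2}$ and factor at least $1/(4\lceil n/d\rceil)$.*

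With $d=n$, the factor $1/4$ is attained with $(Cn)^{n/2}$ facets. By Theorem 5, a geometric tree needs more than $(n/9)^n$ leaves for the same factor.

## 5 CONSEQUENCES FOR BRANCH AND BOUND

ISCA also branches on assignments, and it refines a facet only where the instance requires it. We therefore consider *search trees* that first give each of the $k$ normals a facet of $\Delta$. They then branch, in any order, on a binary assignment variable or by splitting the facet of one normal at any apex. As in ISCA, point $i$ may only be assigned to clusters $j\le i$.

A leaf whose assignment is completely fixed may be solved exactly. For any other leaf, with facets $F_1,\dots,F_k$, we assume that its lower bound is at most

$$\sum_{j\in[k]}\min_{w\in F_j}w^\top C_jw\tag{3}$$

for every assignment compatible with the leaf, where $C_j$ is the centered scatter matrix of cluster $j$. ISCA's Big-M relaxation has this property. Indeed, the points of $F_j$ have norm at most 1, so the offsets chosen in the proof of Lemma 9 of Anonymous (2027) satisfy its constraints.

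**Theorem 10.** *Let $m\ge k$, and let $\Lambda$ be the largest eigenvalue of the centered scatter matrix of the whole dataset. If all the leaves of a search tree have lower bound at least $L>0$, their number is at least*

$$\min\left\{k^{m-k},\ \left(\frac{n+1}{(1+\sqrt{k\Lambda/L})^2}\right)^n\right\}.$$

For fixed $k$, certifying any fixed fraction of the optimum can thus take $n^{(1-o(1))n}$ nodes:

**Corollary 11.** *Let $k\ge2$, and draw $m\ge Cnk\ln(nk)$ independent standard Gaussian points. With probability at least $0.9$, every search tree that certifies a lower bound of $\alpha\,\mathrm{OPT}$, $0<\alpha\le1$, has at least $(\alpha n/(64k^3))^n$ leaves.*

For smaller factors, the apex rule matters a great deal. Theorem 8, with $r=2^{14}$, reaches the factor $1/n$ with $2^{O(n)}$ leaves. On the instance of Lemma 1, ISCA's geometric rule splits each facet at its point closest to the origin, and this costs much more:

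**Proposition 12.** *A geometric tree that splits facets only at their points closest to the origin needs at least $(n/2)^{n/2}$ leaves to reach the factor $1/n$.*

Finally, Lemma 4 applies to any simplicial branch-and-bound method on the standard simplex, where a comparison of volumes gives only $\delta^{-(n-1)}$ cells:

**Corollary 13.** *For $n^{-1/2}\le\delta\le1$, the smallest tree of stellar subdivisions of $\Omega$ whose leaves have diameter at most $\delta$ has between $(6\delta^2)^{-n}$ and $(8/\delta^2)^n$ leaves.*

## 6 CONCLUDING REMARKS

We have determined, up to absolute constants, the best factor obtainable by gluing simplices under any budget of facets. Well-placed apexes are as good as an arbitrary simplicial cover up to the factor $1/n$. At constant factors, every apex rule essentially squares the number of facets. These are high-dimensional statements: our constants are not optimized, and Theorem 10 says little about the low-noise instances with $n\le7$ on which ISCA was tested.

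We have not settled the finer regime in which the factor $1-\varepsilon$ tends to 1. For $\varepsilon\le\frac12$, our results place the size of the smallest tree between $\max\{(n/6)^n,(cn/\varepsilon)^{(n-1)/2}\}$ and $(Cn^2/\varepsilon)^{(n-1)/2}$. These bounds match up to $2^{O(n)}$ for fixed $\varepsilon$. Whether the upper one remains sharp as $\varepsilon\to0$ is open.

## AI USE STATEMENT

The results and the text were produced by an AI system. No claim relies on numerical computation, and the proofs have not been machine-checked.

## REFERENCES

Anonymous. ISCA: An iterative simplicial-complex approximation method to solve k-hyperplane clustering to global optimality. Submitted to ICLR, 2027.

I. Bárány and Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proc. Amer. Math. Soc.*, 102, 1988.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36, 1989.

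G. Bonnet and E. O'Reilly. Facets of spherical random polytopes. arXiv:1908.04033, 2019.

P. S. Bradley and O. L. Mangasarian. k-plane clustering. *J. Global Optim.*, 16, 2000.

S. Coniglio. Solving the 2-norm k-hyperplane clustering problem via multi-norm formulations. In *ICLR*, 2026.

H. Freudenthal. Simplizialzerlegungen von beschränkter Flachheit. *Ann. of Math.*, 43, 1942.

B. Gonska and G. M. Ziegler. Inscribable stacked polytopes. *Adv. Geom.*, 13, 2013.

Y. Gorodzha, S. Hoehner, and G. Kur. Approximating the Euclidean ball by polytopes: Surprising rates in high dimensions. arXiv:2610.34651, 2026.

M. Haiman. A simple and relatively efficient triangulation of the n-cube. *Discrete Comput. Geom.*, 6, 1991.

S. Hoehner, C. Schütt, and E. Werner. Approximation of the Euclidean ball by polytopes with a fixed number of k-faces. arXiv:2510.22771, 2025.

B. Jaumard and C. Meyer. A simplified convergence proof for the cone partitioning algorithm. *J. Global Optim.*, 13, 1998.

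B. Kearfott. A proof of convergence and an error bound for the method of bisection in $\mathbb R^n$. *Math. Comp.*, 32, 1978.

T. Kuno and T. Ishihama. A convergent conical algorithm with ω-bisection for concave minimization. *J. Global Optim.*, 61, 2015.

M. Locatelli. Finiteness of conical algorithms with ω-subdivisions. *Math. Program.*, 85, 1999.

J. M. Maubach. Local bisection refinement for n-simplicial grids generated by reflection. *SIAM J. Sci. Comput.*, 16, 1995.

V. N. Temlyakov. The best m-term approximation and greedy algorithms. *Adv. Comput. Math.*, 8, 1998.

H. Tuy. Concave programming under linear constraints. *Soviet Math. Dokl.*, 5, 1964.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A PROOFS

The proof of Theorem 2 combines the other results and comes last.

**Proof of Lemma 1.** Every normal admitted by the relaxation has squared norm at least $\rho(\mathcal F)$. Dividing all $(w_j,\gamma_j)$ by $\sqrt{\rho(\mathcal F)}$ thus gives a feasible solution of k-HC and divides the objective by $\rho(\mathcal F)$. For the points $\pm e_i$, the objective is $2\|w\|^2+2n\gamma^2$, so the two optimal values are $2\rho(\mathcal F)$ and $2$. □

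**Proof of Proposition 3.** For a facet $F$ of the cover, let $w_F$ be its point closest to the origin. Every vertex $p_i$ of $F$ satisfies

$$p_i^\top w_F\ge\|w_F\|^2\ge\rho.\tag{4}$$

(i) The simplices $\operatorname{conv}(F\cup\{0\})$ cover the ball of radius $\sqrt\rho$, which contains a cube of side $2\sqrt{\rho/n}$. By Hadamard's inequality, each has volume at most $1/n!\le(e/n)^n$. Hence $(4\rho/n)^{n/2}\le N(e/n)^n$, and the claim follows from $e^2/4<2$.

(ii) By (4), the vertices of $F$ lie in a spherical cap of diameter at most $2\sqrt\varepsilon$. Hadamard's inequality for $p_1,p_2-p_1,\dots,p_n-p_1$ improves the volume bound to $(2\sqrt\varepsilon)^{n-1}/n!$. As $\rho\ge\frac12$, we get $N\ge(n/4)^{n/2}(4\varepsilon)^{-(n-1)/2}$.

(iii) Set $q:=8h/n\le\frac14$, and choose $\tau>0$ so that a standard normal variable exceeds $8\tau$ with probability $q$. The usual lower bound on the Gaussian tail gives $\tau^2\ge c\ln(n/h)$.

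Let $G$ be a standard Gaussian vector, and choose $F$ with $\Pr(G\in\operatorname{cone}F)\ge1/N$. Let $P$ have the vertices of $F$ as columns, and set $\lambda:=P^{-1}G$. Then $G\in\operatorname{cone}F$ if and only if $\lambda\ge0$. We divide this event according to the size of $\mathbf 1^\top\lambda$.

If $\lambda\ge0$ and $\mathbf 1^\top\lambda>n\tau$, then (4) gives $G^\top w_F/\|w_F\|^2>n\tau$. This has probability at most $e^{-\rho n^2\tau^2/2}$.

For the other part, note that the inverse covariance $P^\top P$ of $\lambda$ has unit diagonal. Thus $\lambda_i$ has conditional variance 1 given all the other coordinates, and at least 1 given $\lambda_1,\dots,\lambda_{i-1}$. Define $\varphi(t):=e^{-qt/(8\tau)}$ for $t\ge0$ and $\varphi(t):=0$ for $t<0$. Let $X$ be Gaussian with variance at least 1.

- If $\mathbb EX\le8\tau$, then $\Pr(X<0)\ge q$, so $\mathbb E\varphi(X)\le1-q$.
- If $\mathbb EX>8\tau$, then $\mathbb E\varphi(X)\le\frac12+\frac12e^{-q}\le1-q/4$.

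Successive conditioning gives $\mathbb E\prod_i\varphi(\lambda_i)\le e^{-nq/4}$. On the event $\{\lambda\ge0,\ \mathbf 1^\top\lambda\le n\tau\}$, the product is at least $e^{-nq/8}$. This event therefore has probability at most $e^{-nq/8}=1/(2N)$.

It follows that $1/(2N)\le e^{-\rho n^2\tau^2/2}$, that is, $\rho\le2h/(n^2\tau^2)$. □

**Proof of Lemma 4.** For a node $S=\operatorname{conv}\{g_1,\dots,g_n\}$, let $\pi(S):=\Pr(z\in S)$ and

$$\Phi(S):=\sum_i\ln\|g_i\|^2-\ln\pi(S).$$

Then $\Phi(\Omega)=0$. Suppose that $S$ is subdivided at $w=\sum_j\mu_jg_j$, where the sums run over the $j$ with $\mu_j>0$. The children $S_j$ partition $S$ up to null sets, and $\pi(S_j)=\mu_j\pi(S)$. Hence,

$$\sum_j\mu_j\Phi(S_j)-\Phi(S)=\ln\|w\|^2-\sum_j\mu_j\ln\big(\mu_j\|g_j\|^2\big).$$

Since $g_i^\top g_j\ge0$, we have $\|w\|^2\ge\sum_j\mu_j\cdot\mu_j\|g_j\|^2$. By concavity of the logarithm, the right-hand side above is nonnegative.

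So $\Phi$ is a submartingale along the path of $z$, and its expectation at the leaf $S$ containing $z$ is nonnegative. The quantity $-\mathbb E\ln\pi(S)$ is the entropy of a distribution on $N$ leaves, and is at most $\ln N$. This proves the first inequality. The second follows from Jensen's inequality. □

**Proof of Theorem 5.** Let $N$ be the number of leaves, scale the generators to lie in $\Omega$, and use the notation of Lemma 4. The uniform distribution on $\Omega$ has $\mathbb E\|z\|^2=2/(n+1)$, so $\mathbb E|z|^2=1/(n+1)$. The centroid $\bar g:=\frac1n\sum_ig_i$ is the conditional expectation of $z$ given its leaf. Hence $\mathbb E|\bar g|\le(n+1)^{-1/2}$.

By (2), $\frac1n\sum_i|g_i|\le\rho^{-1/2}|\bar g|$. Moreover, $\|g_i\|\le|g_i|+(n+1)^{-1/2}$ because $\mathbf 1^\top g_i=1$. Lemma 4 now gives

$$N^{-1/(2n)}\le\mathbb E\,\frac1n\sum_i\|g_i\|\le\frac{1+\rho^{-1/2}}{\sqrt{n+1}}.$$

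This is the first bound. The second follows from $\rho\le1$. □

**Proof of Lemma 6.** Whenever $|Q|>s$, we have $1\le t\le|Q|/2$. Thus $|A|\ge2$ at every split, and both parts in step 2 have size at most $|Q|/2$.

Fix a leaf. Call the sets to which Peel is applied on its path *blocks*, and call a block *terminal* if $|Q|\le s$. Any two blocks are nested or disjoint, and a proper sub-block of $Q$ has size at most $|Q|/2$. A nonterminal block has *class* $b\ge0$ if $2^bs<|Q|\le2^{b+1}s$. The blocks of class $b$ are pairwise disjoint, so there are at most $n/(2^bs)$ of them. They satisfy $2^{b/2-1}\le t\le2^{(b+1)/2}$.

*Size.* The logarithm of the product of the numbers of children along the path is at most

$$\sum_{b\ge0}\frac n{2^bs}\,2^{(b+1)/2}\ln(2^{b+1}s)\le\frac{\sqrt2\,n\ln(2s)}s\sum_{b\ge0}(b+1)2^{-b/2}\le\frac{17n\ln(2s)}s.$$

A descent through uniformly random children therefore reaches each leaf with probability at least $(2s)^{-17n/s}$, which bounds the number of leaves.

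*Generators.* We scale the generators of the leaf as follows. A nonterminal block $Q$ owns the $t$ vectors $\mathbf 1_A/\sqrt{|Q|}$ arising in its step 1. A terminal block owns the vectors $e_i$, $i\in Q$. These are all the generators, since a split only replaces some $e_i$. Each generator $g$ satisfies $|g|\le\|g\|\le1$.

*A separating vector.* Set $Y(Q):=\sqrt{s|Q|}$. For nonterminal $Q$, let $Y'(Q)$ be the sum of $Y$ over its parts. The sizes of the parts add up to a number between $|Q|/2$ and $|Q|$, so

$$Y(Q)/\sqrt2\le Y'(Q)\le\sqrt2\,Y(Q).\tag{5}$$

Define $y_i:=Y(Q)/|Q|\ge1$ if $i$ lies in a terminal block $Q$, and $y_i:=(Y(Q)-Y'(Q))/t$ if $i$ is removed in step 1 of Peel$(Q)$. By induction, $y^\top\mathbf 1_Q=Y(Q)$ for every block. For each set $A$ arising in step 1, $y^\top\mathbf 1_A$ then lies between $Y(Q)$ and $Y'(Q)$. By (5), every generator satisfies $y^\top g\ge1/\sqrt2$.

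There are at most $2n/s$ nonterminal blocks, hence at most $2n/s+1\le3n/s$ terminal ones. Each terminal block contributes $s$ to $\|y\|^2$. By (5), the indices removed from a nonterminal block contribute at most $s|Q|/(5t)$, so class $b$ contributes at most $\frac25\,2^{-b/2}sn$. As $(\mathbf 1^\top y)^2=sn$,

$$\|y\|^2+(\mathbf 1^\top y)^2\le3n+2sn+sn\le6sn.$$

By (1), every convex combination $x$ of the generators satisfies

$$|x|\ge(12sn)^{-1/2}.\tag{6}$$

Together with $|g|\le1$ and (2), this proves the claim. □

**Proof of Lemma 7.** Use the coordinates $\xi_i:=\lambda_{i+1}+\dots+\lambda_n$, $i\in[n-1]$. Call a simplex an *$\eta$-path* if its vertices can be ordered as $q_1,\dots,q_n$ so that the differences $q_{i+1}-q_i$ are $\pm\eta e_1,\dots,\pm\eta e_{n-1}$ in some order. The original simplex is a 1-path.

Given an $\eta$-path, start with $[a,b]:=[1,n]$. While $a<b$, bisect the edge $q_aq_b$ at its midpoint. Increase $a$ by one in the child that loses $q_a$, and decrease $b$ by one in the other. This gives $2^{n-1}$ leaves.

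The vertices of a leaf are the points $(q_a+q_b)/2$ for the $n$ intervals on its path. Consecutive ones differ by $\pm(q_{i+1}-q_i)/2$, and each $i$ occurs once. Every leaf is therefore an $(\eta/2)$-path.

After $\log_2r$ rounds, each $\xi_i$ varies by at most $1/r$ on a leaf. A sum of the $\lambda_i$ over an interval is a difference of two of $\xi_0:=1,\xi_1,\dots,\xi_{n-1},\xi_n:=0$, which proves the claim. □

**Proof of Theorem 8.** On each facet of $\Delta$, run Peel$([n])$ with $s=1$, and scale the generators of each leaf as in the proof of Lemma 6. Terminal blocks are now singletons. Thus every block $Q$ owns a nonempty list of generators $\mathbf 1_A/\sqrt{|Q|}$ with decreasing sets $A\subseteq Q$. In particular, there are at most $n$ blocks.

Order the generators by concatenating these lists, and apply Lemma 7 to their convex hull. Every bisection is a split, and the total number of leaves is at most $(n+1)2^{17n}r^{n-1}\le2^{18n}r^{n-1}$.

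Let $x,x'$ be points of one resulting simplex, with barycentric coordinates $\lambda,\lambda'$. Let $\beta_Q$ be the minimum of $2/r$ and the sum of $|\lambda_i-\lambda_i'|$ over the generators owned by $Q$. Then $\sum_Q\beta_Q\le2\min\{1,n/r\}$. For $j\in Q$, the generators owned by $Q$ that have a nonzero $j$-th coordinate form an interval. Hence,

$$|x_j-x_j'|\le\sum_{Q\ni j}\frac{\beta_Q}{\sqrt{|Q|}}.$$

We square this using a geometric-sum estimate familiar from the Haar system (cf. Temlyakov, 1998). The blocks containing $j$ form a chain whose sizes at least double at each step, so $\sum_{Q'\supseteq Q}\beta_{Q'}/\sqrt{|Q'|}\le7/(r\sqrt{|Q|})$. Grouping the terms of the square by their smaller block gives

$$\|x-x'\|^2\le\sum_j\frac{14}r\sum_{Q\ni j}\frac{\beta_Q}{|Q|}=\frac{14}r\sum_Q\beta_Q\le\frac{28}r\min\Big\{1,\frac nr\Big\}=:\delta^2.$$

Each vertex $g$ of the simplex therefore has $|g-x|\le\delta$, while $|x|\ge(12n)^{-1/2}$ by (6). By (2), the corresponding facet satisfies

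$$\rho(F)^{-1/2}\le\max_x\frac{|x|+\delta}{|x|}\le1+\delta\sqrt{12n}\le1+19\sqrt{n/r}.$$

For the second bound, we may assume that $336n^2/r^2<1$, so that $12n\delta^2<1$. Fix $x$. In the Euclidean structure of $|\cdot|$, every vertex makes an acute angle with $x$ whose sine is at most $\delta\sqrt{12n}$. All normalized vertices, and so all points of $F$, have component at least $\sqrt{1-12n\delta^2}$ in the direction of $x$. Thus $\rho(F)\ge1-336n^2/r^2$. □

**Proof of Proposition 9.** We use Theorem 12 of Bonnet & O'Reilly (2019): if $d\to\infty$ and $(\ln M)/d\to\theta\in(0,\infty)$, the convex hull of $M$ independent uniform unit vectors in $\mathbb R^d$ has $[2\pi(e^{2\theta}-1)d(1+o(1))]^{(d-1)/2}$ facets in expectation. The hull is almost surely simplicial.

Take $M=6^d$. The sphere is covered by at most $5^d$ caps of chordal radius $\frac12$, each of which therefore has measure at least $5^{-d}$. With probability at least $1-5^de^{-(6/5)^d}$, each of them contains a sample. Every unit vector is then within distance 1 of a sample, so the hull contains the ball of radius $\frac12$.

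By Markov's inequality, for large $d$ some simplicial polytope with unit vertices contains that ball and has at most $(Cd)^{d/2}$ facets. Increasing $C$ covers the finitely many remaining dimensions.

Now decompose $\mathbb R^n$ into $b:=\lceil n/d\rceil$ orthogonal subspaces of dimension at most $d$, choose such a polytope in each, and take the convex hull of their union. Its facets are the simplices $\operatorname{conv}(F_1\cup\dots\cup F_b)$, with one facet $F_i$ from each polytope. There are at most $(Cd)^{n/2}$ of them. A convex combination $\sum_i\mu_iw_i$ with $w_i\in F_i$ has squared norm at least $\frac14\sum_i\mu_i^2\ge1/(4b)$. □

**Proof of Theorem 10.** There are at least $k^{m-k}$ admissible assignments. If the tree has fewer leaves, some assignment is not the completely fixed assignment of any leaf. Start from one product of facets of $\Delta$, follow this assignment at every assignment branching, and keep all children at every split.

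Every leaf reached is subject to (3). Each $C_j$ is at most the scatter matrix of the whole dataset in the semidefinite order, so $L\le\Lambda\sum_j\rho(F_j)$. Hence some facet of the leaf has $\rho(F_j)\ge\rho:=L/(k\Lambda)$.

Let $\nu(F)\in\mathbb N\cup\{\infty\}$ be the least number of leaves of a tree of splits rooted at $F$ in which every leaf $F'$ has $\rho(F')\ge\rho$. For any split of $F$ with children $F'$, we have $\nu(F)\le\sum_{F'}\nu(F')$.

We claim that a reached node with facets $F_1,\dots,F_k$ has at least $\min_j\nu(F_j)$ reached leaves below it. At a leaf, this minimum is 1, and an assignment branching does not change it. At a split of $F_j$, set $K:=\min_{i\ne j}\nu(F_i)$. By induction, the number of leaves is at least

$$\sum_{F'}\min\{\nu(F'),K\}\ge\min\{\nu(F_j),K\},$$

which proves the claim. Theorem 5 bounds $\nu$ on the facets of $\Delta$ and completes the proof. □

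**Proof of Corollary 11.** A union of $k$ slabs of width $1/k$ has Gaussian measure at most $1/\sqrt{2\pi}<0.4$. Such unions have VC dimension $O(nk\ln k)$ (Blumer et al., 1989). We use two standard facts (Vershynin, 2018): over a class of VC dimension $D$, the expected largest deviation between empirical and true measure is $O(\sqrt{D/m})$; and an $m\times n$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt n+t$ with probability at least $1-2e^{-ct^2}$.

For $C$ large, with probability at least $0.9$, every such union thus contains at most half of the points, and $\Lambda\le2m$. Then $\mathrm{OPT}\ge m/(8k^2)$. For $L=\alpha\,\mathrm{OPT}$, this gives $(1+\sqrt{k\Lambda/L})^2\le64k^3/\alpha$. Since $k^{m-k}\ge n^n$, Theorem 10 gives the claim. □

**Proof of Proposition 12.** For $A\subset[n+1]$ with $|A|=n+1-j$, let $w_A$ be the centroid of $\{v_i:i\in A\}$. For $i\in A$,

$$v_i^\top w_A=\|w_A\|^2=\frac j{n(n+1-j)}.$$

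Give the facets of $\Delta$ depth 1. We show by induction that a node at depth $j<(n+1)/2$ has as vertices the $v_i$, $i\in A$, for such a set $A$, together with earlier apexes $w_B/\|w_B\|$, $B\supset A$, and that its closest point is $w_A$.

Given these vertices, each earlier apex has inner product $\|w_B\|\ge1/n>\|w_A\|^2$ with $w_A$. So all vertices $p$ satisfy $p^\top w_A\ge\|w_A\|^2$, and $w_A$ is the closest point. As $\|w_A\|^2<1/n$, the node must be split. It has $n+1-j$ children, whose vertices are again of the stated form.

The first $\lceil(n+1)/2\rceil$ levels thus each multiply the number of nodes by more than $n/2$. □

**Proof of Corollary 13.** If the $N$ leaves have diameter at most $\delta$, Lemma 4 gives

$$N^{-1/(2n)}\le\delta+\mathbb E\|z\|\le(1+\sqrt2)\delta\le\sqrt6\,\delta.$$

Conversely, the leaves of Lemma 7 satisfy $\|\lambda-\lambda'\|^2\le\|\lambda-\lambda'\|_\infty\|\lambda-\lambda'\|_1\le4/r$. Take a power of two $r$ with $4/\delta^2\le r<8/\delta^2$. □

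**Proof of Theorem 2.** We always have $n^{-2}\le\rho_n^{\rm tree}(N)\le\rho_n^{\rm cov}(N)\le1$.

*The range $N\le2^n$.* Set $\kappa:=n/\ell\ge1$, so that the claimed order is $f:=1/(n\kappa\log_2(2\kappa))$. If $\ln(2N)\le n/32$, Proposition 3(iii) gives $\rho_n^{\rm cov}(N)\le Cf$. Otherwise $f\asymp1/n$, and Proposition 3(i) gives the same bound.

For the converse, set $s:=\lceil K\kappa\log_2(2\kappa)\rceil$ with $K\ge1$. Since $\log_2(2s)\le(3+\log_2K)\log_2(2\kappa)$, we can fix an absolute constant $K$ for which $34\kappa\log_2(2s)\le s$. If $s\ge n$ or $N<(n+1)^2$, then $f\le C/n^2$, and the facets of $\Delta$ suffice. Otherwise, Lemma 6 gives a tree with at most

$$(n+1)(2s)^{17n/s}\le\sqrt N\,2^{\ell/2}=N$$

leaves and factor at least $1/(12sn)\ge cf$.

*The range $N\ge2^n$.* The upper bounds are Theorem 5 and Proposition 3(i). By the previous case and monotonicity, both factors are at least $c/n$. This proves the lower bounds whenever $N^{1/n}$ is below an absolute constant.

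For larger $N$, apply Theorem 8 with the largest power of two $r\le2^{-18}N^{1/n}$, and Proposition 9 with $d:=\min\{n,\lfloor N^{2/n}/C\rfloor\}$. They give at most $N$ facets and factors at least $c\min\{1,N^{1/n}/n\}$ and $c\min\{1,N^{2/n}/n\}$, respectively. □
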